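\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb E}
\newcommand{\AB}{\mathscr A_{\mathrm B}}
\newcommand{\AEv}{\mathscr A_{\mathrm E}}
\newcommand{\EE}{\overline{E_{\mathrm E}}}
\newcommand{\Ha}{H_\alpha}
\newcommand{\Hr}{\mathsf H}
\newcommand{\Hc}{\mathsf H_{\mathrm{crit}}}
\newcommand{\Rc}{R_{\mathrm c}}

\begin{document}
\title{A Wiretap Coding Theorem for\\ Guessing Attacks on Noisy Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A password is stored as two hints and a length-$n$ string on a noisy medium. Bob sees both hints and reads the medium through a discrete memoryless channel. Eve reads it through another such channel and sees one hint, chosen by an adversary. The $\rho$-th moment of Bob's number of guesses must tend to one. For all finite-alphabet channels and all $\rho>0$, we determine the supremum, over password sources, of the achievable exponent of Eve's $\rho$-th moment. The contribution of the medium is $\rho$ times the Csisz\'ar--K\"orner secrecy formula with Shannon's conditional entropy replaced by Arimoto's, of order $1/(1+\rho)$. The supremum is attained by every source whose R\'enyi entropy-rate is at least an explicit critical value and below the storage limit. For lower entropy-rates we give single-letter bounds, and we find the exact exponent when both channels are binary symmetric or either is deterministic.
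\end{abstract}

\section{Introduction}

Alice has a password $X$, which she wants to store so that Bob can find it with few guesses while Eve needs many. Bracher, Hof, and Lapidoth \cite{bhl14,bhl17} studied this problem for noiseless storage. Alice writes two hints, Bob reads both, and a genie shows Eve whichever one helps her more. Each party's \emph{ambiguity} is the $\rho$-th moment of its number of guesses. They showed that, up to polylogarithmic factors, the largest possible ratio of Eve's ambiguity to Bob's is the $\rho$-th power of the size of the smaller hint alphabet.

In that model Bob's only advantage is a hint that Eve lacks. The other classical source of secrecy is noise. Suppose that a stored symbol $S$ is read by Bob as $B$ and by Eve as $Z$. When secrecy is measured by conditional entropy, Wyner \cite{wyner} and Csisz\'ar and K\"orner \cite{ck78} showed that each symbol is worth
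\begin{equation}
\max_{P_{U,S}}\bigl\{H(U|Z)-H(U|B)\bigr\} \label{eq:ck}
\end{equation}
secret bits, where $U$ is an auxiliary chance variable. What is a symbol worth when secrecy is measured by guesses?

The answer does not follow from \eqref{eq:ck}, because guessing moments are governed by atypical noise. A code that Bob decodes with high probability can leave him an exponentially large ambiguity. Likewise, Eve's ambiguity can come from noise patterns that are rare and depend on the code.

We show that the answer nevertheless has the form \eqref{eq:ck}, with the conditional R\'enyi entropy of order $1/(1+\rho)$ in place of Shannon's. No degradedness or symmetry is assumed. The converse relies on the choice made in \cite{bhl14} to measure Bob and Eve in the same way. The ratio of their ambiguities is then controlled by a homogeneous inequality, which can be applied to one symbol at a time.

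Guessing was related to R\'enyi entropy by Arikan \cite{arikan}. It was used as a secrecy criterion for the Shannon cipher system in \cite{ma99,hs11}, and for a noisily observed cryptogram in \cite{hm}. Arikan and Merhav \cite{am98} treated guessing over a noisy channel without an eavesdropper. Christiansen et al.\ \cite{cdcm} compared the guessing moments of two receivers for an uncoded string subject to erasures. For coded wiretap channels, Chan \cite{chan} gave achievable exponents for the probability that Eve succeeds within a given number of guesses, and Merhav \cite{merhav} computed her correct-decoding exponent for random codes. Yu and Tan \cite{yutan} used a different R\'enyi criterion, namely vanishing R\'enyi divergence. We know of no earlier result that optimizes Eve's guessing moment over all codes for a general wiretap channel.

Our results have two limitations. For a prescribed source and general channels, there is an interval of low entropy-rates on which we only have bounds. Also, we treat the guessing version of \cite{bhl14} and not its list version.

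\section{Problem Statement}

All alphabets are finite, $\log$ is to base two, and $\rho>0$ is fixed. We write $a\wedge b=\min\{a,b\}$ and $[a]^+=\max\{a,0\}$.

The password $X\in\mathcal X$ and the side-information $Y$, which everyone sees, are drawn according to $P_{X,Y}$. From $(X,Y)$ Alice produces, possibly at random, hints $M_1\in\mathcal M_1$ and $M_2\in\mathcal M_2$ and a string $S^n\in\mathcal S^n$. Bob reads $S^n$ through a discrete memoryless channel $W(b|s)$ and obtains $B^n\in\mathcal B^n$. Eve reads it through a discrete memoryless channel $V(z|s)$ and obtains $Z^n\in\mathcal Z^n$.

A guessing function $G(\cdot|t)$ is, for each observation $t$, a bijection from $\mathcal X$ to $\{1,\dots,|\mathcal X|\}$. The ambiguities are
\begin{align}
\AB&=\min_G\E\bigl[G(X|Y,B^n,M_1,M_2)^\rho\bigr],\\
\AEv&=\min_{G_1,G_2}\E\bigl[G_1(X|Y,Z^n,M_1)^\rho\wedge G_2(X|Y,Z^n,M_2)^\rho\bigr].
\end{align}
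The minimum inside the expectation is the genie of \cite{bhl14}. Neither ambiguity depends on how the two channels are coupled, so we take them to be independent given $S^n$. A medium with $|\mathcal S|=1$ gives the model of \cite{bhl14}, and $|\mathcal M_1|=|\mathcal M_2|=1$ gives the wiretap channel.

In the asymptotic problem, $(X,Y)$ stands for the first $n$ terms of a finite-alphabet process $\{(X_i,Y_i)\}$, the \emph{source}, and $|\mathcal M_k|=\lceil2^{nR_k}\rceil$ with $R_1,R_2\ge0$. The \emph{privacy-exponent} $\EE$ is the supremum of
\[
\liminf_{n\to\infty}\frac1n\log\AEv
\]
over all sequences of encoders for which $\AB\to1$. It is $-\infty$ if there is no such sequence. The \emph{privacy-capacity} is the supremum of $\EE$ over all sources.

\section{Main Results}

Put $\alpha=1/(1+\rho)$. Arimoto's conditional R\'enyi entropy \cite{arimoto} is
\begin{equation}
\Ha(X|T)=\frac1\rho\log\sum_t\Bigl(\sum_xP_{X,T}(x,t)^\alpha\Bigr)^{1/\alpha}.
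\end{equation}
Our results are stated in terms of
\begin{equation}
C_\rho=C_\rho(W,V)=\max_{P_{U,S}}\bigl\{\Ha(U|Z)-\Ha(U|B)\bigr\}, \label{eq:C}
\end{equation}
where $(U,S,B,Z)$ has the law $P_{U,S}(u,s)W(b|s)V(z|s)$ and $U$ ranges over an arbitrary finite set $\mathcal U$. Lemma~\ref{le:swap} shows that the maximum is attained with $|\mathcal U|\le|\mathcal B|+|\mathcal Z|$. We also need the cutoff rate of Bob's channel,
\begin{equation}
\Rc=\max_{P_S}\Bigl\{-\frac1\rho\log\sum_b\Bigl(\sum_sP_S(s)W(b|s)^\alpha\Bigr)^{1/\alpha}\Bigr\}. \label{eq:Rc}
\end{equation}

\subsection{Finite Blocklength Results}

Let $\lambda=1+\ln|\mathcal X|$ and $m=|\mathcal M_1|\wedge|\mathcal M_2|$.

\begin{theorem}\label{th:finite}
For every $n$, every $P_{X,Y}$, and every encoder,
\begin{equation}
\AEv\le\bigl(\lambda^\rho\,m^\rho\,2^{n\rho C_\rho}\AB\bigr)\wedge2^{\rho\Ha(X|Y)}. \label{eq:finconv}
\end{equation}
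For every $n$, $\mathcal M_1$, and $\mathcal M_2$ there are a password distribution with $|\mathcal X|\le m(|\mathcal B|+|\mathcal Z|)^n$ and an encoder for which
\begin{equation}
\AEv\ge(2\lambda)^{-\rho}\,m^\rho\,2^{n\rho C_\rho}\AB. \label{eq:findir}
\end{equation}
\end{theorem}

In \eqref{eq:findir} the password is tailored to the channels, and Bob's ambiguity may be large. We next ask for the same ratio with a prescribed source and with $\AB\to1$.

\subsection{Asymptotic Results}

Write
\[
R=R_1\wedge R_2,\qquad R_\Sigma=R_1+R_2+\Rc,\qquad \Hr=\lim_{n\to\infty}\frac1n\Ha(X^n|Y^n),
\]
the last whenever the limit exists. For a PMF $Q$ on $(U,S,Z)$ let
\[
d(Q)=D(Q_{Z|U,S}\|V|Q_{U,S})=\E_Q\Bigl[\log\frac{Q(Z|U,S)}{V(Z|S)}\Bigr].
\]
For a PMF on $(S,Z)$ we use the same notation with $U$ constant.

Fix any maximizer $P^*$ in \eqref{eq:C}, and define the PMF
\begin{equation}
Q^*(u,s,z)\propto P^*(u,s)V(z|s)\,\theta(u|z)^{-\rho},\qquad
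\theta(u|z)=\frac{P^*_{U,Z}(u,z)^\alpha}{\sum_{u'}P^*_{U,Z}(u',z)^\alpha}, \label{eq:Qstar}
\end{equation}
on the support of $P^*(u,s)V(z|s)$. Put
\begin{equation}
d^*=d(Q^*),\qquad \Hc=C_\rho+d^*/\rho.
\end{equation}

\begin{theorem}[Privacy-Capacity]\label{th:main}
For all $W$, $V$, $\rho>0$, and $R_1,R_2\ge0$, the privacy-capacity is
\[
\rho\,(R+C_\rho).
\]
For a source whose entropy-rate $\Hr$ exists, the following hold.
\begin{enumerate}
\item If $\Hr>R_\Sigma$, then $\EE=-\infty$.
\item If $\Hr<R_\Sigma$, then
\begin{equation}
\EE\le\rho\bigl(\Hr\wedge(R+C_\rho)\bigr), \label{eq:main}
\end{equation}
with equality if $\Hr\ge R+\Hc$, if $\Hr\le R$, or if $d^*=0$.
\end{enumerate}
If $d^*>0$, then $\Hc<\Rc$, so the interval $[R+\Hc,R_\Sigma)$ is not empty.
\end{theorem}

For $|\mathcal S|=1$ we have $\Rc=C_\rho=d^*=0$, and we recover the privacy-exponent of \cite{bhl14}. To cover the remaining interval $R<\Hr<R+\Hc$, define for PMFs $Q_{U,S,Z}$ and $Q_{S,Z}$, respectively,
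\begin{align}
\Lambda_-(Q)&=\min_{Q_{B|U,S}}\bigl\{\rho\,[I(U;B)-I(U;Z)]^++D(Q_{B|U,S}\|W|Q_{U,S})\bigr\},\label{eq:Lm}\\
\Lambda_+(Q)&=\min_{Q_{B|S,Z}}\bigl\{\rho\,I(S;B|Z)+D(Q_{B|S}\|W|Q_S)\bigr\}.\label{eq:Lp}
\end{align}
The mutual informations are Shannon's and are computed under $Q$.

\begin{theorem}\label{th:bounds}
If $\Hr$ exists and $\Hr<R_\Sigma$, then
\[
\sup_{Q_{U,S,Z}}\Bigl\{\min\{\rho\Hr,\rho R+\Lambda_-(Q)\}-d(Q)\Bigr\}\le\EE\le
\sup_{Q_{S,Z}}\Bigl\{\min\{\rho\Hr,\rho R+\Lambda_+(Q)\}-d(Q)\Bigr\}.
\]
\end{theorem}

Let $h$, $h_\alpha$, and $D(\cdot\|\cdot)$ also denote the binary entropy, R\'enyi entropy, and divergence.

\begin{corollary}\label{co:exact}
Suppose that $\Hr$ exists and $\Hr<R_\Sigma$.
\begin{enumerate}
\item If $V$ is deterministic, or if $W$ is a degraded version of $V$, then \eqref{eq:main} holds with equality. In the latter case $C_\rho=0$.
\item If $W$ is deterministic, so that $B$ is a function of $S$, then
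\[
\EE=\max_{Q_{S,Z}}\bigl\{\rho\min\{\Hr,R+H_Q(B|Z)\}-d(Q)\bigr\}.
\]
\item If $W$ and $V$ are binary symmetric with crossover probabilities $0<p\le q\le1/2$, respectively, then $C_\rho=h_\alpha(q)-h_\alpha(p)$ and
\begin{equation}
\EE=\max_{q\le t\le1/2}\bigl\{\min\{\rho\Hr,\rho R+e(t)\}-D(t\|q)\bigr\}. \label{eq:bsc}
\end{equation}
Here, with $p'=p^\alpha/(p^\alpha+(1-p)^\alpha)$,
\[
e(t)=\begin{cases}D(t\|p),&0\le t\le p',\\ \rho\,(h(t)-h_\alpha(p)),&p'\le t\le1/2.\end{cases}
\]
\end{enumerate}
\end{corollary}

\section{Channels and Guesses}

We use Arikan's bounds \cite{arikan}:
\begin{equation}
\lambda^{-\rho}2^{\rho\Ha(X|T)}\le\min_G\E[G(X|T)^\rho]\le2^{\rho\Ha(X|T)}. \label{eq:arikan}
\end{equation}
We also use the additivity of $\Ha(\cdot|\cdot)$ over independent pairs and the following standard formula.

\begin{lemma}\label{le:var}
Let $P$ be the law of a tuple of chance variables that includes $X$ and $T$. Then
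\begin{equation}
\rho\Ha(X|T)=\max_Q\bigl\{\rho H_Q(X|T)-D(Q\|P)\bigr\}. \label{eq:var}
\end{equation}
The maximum is attained by $Q\propto P\,\theta(x|t)^{-\rho}$, where $\theta(\cdot|t)$ is the PMF proportional to $P_{X,T}(\cdot,t)^\alpha$. This $Q$ satisfies $Q_{X|T}=\theta$.
\end{lemma}

\begin{IEEEproof}
Since $1-\alpha\rho=\alpha$, we have $\E_P[\theta(X|T)^{-\rho}]=2^{\rho\Ha(X|T)}$, and the stated $Q$ has $Q_{X|T}=\theta$. For every $Q$, nonnegativity of divergence gives
\[
\rho H_Q(X|T)\le\E_Q\bigl[\log\theta(X|T)^{-\rho}\bigr]\le D(Q\|P)+\log\E_P\bigl[\theta(X|T)^{-\rho}\bigr].
\]
Both steps are equalities for the stated $Q$.
\end{IEEEproof}

In particular, for every $M$ with values in $\mathcal M$,
\begin{equation}
\Ha(X|T,M)\le\Ha(X|T)\le\Ha(X|T,M)+\log|\mathcal M|. \label{eq:chain}
\end{equation}

The next lemma is the core of the converse. Its intermediate observations are those of Csisz\'ar and K\"orner \cite{ck78}. Their argument uses the chain rule, which $\Ha$ does not satisfy, and we use homogeneity instead.

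\begin{lemma}\label{le:swap}
The maximum in \eqref{eq:C} is attained with $|\mathcal U|\le|\mathcal B|+|\mathcal Z|$, and $0\le C_\rho\le\Rc$. Let $(X,T,S^n)$ have an arbitrary law, and let $B^n$ and $Z^n$ be generated from $S^n$ by $W$ and $V$. Then
\begin{align}
\Ha(X|T,Z^n)&\le\Ha(X|T,B^n)+nC_\rho, \label{eq:swap}\\
\Ha(X|T)&\le\Ha(X|T,B^n)+n\Rc. \label{eq:cut}
\end{align}
\end{lemma}

\begin{IEEEproof}
For a nonnegative array $f=(f(u,s))$ put $f_uW(b)=\sum_sf(u,s)W(b|s)$ and
\[
\Phi_W(f)=\sum_b\Bigl(\sum_uf_uW(b)^\alpha\Bigr)^{1/\alpha},
\]
and define $\Phi_V$ likewise. Both are homogeneous of degree one, so $2^{\rho C_\rho}$ is the supremum of $\Phi_V(f)/\Phi_W(f)$ over all nonzero $f$.

Both functions depend on $f$ only through $\sum_uv_u$, where $v_u\in\mathbb R^{|\mathcal B|+|\mathcal Z|}$ has the entries $f_uW(b)^\alpha$ and $f_uV(z)^\alpha$. By Carath\'eodory's theorem for cones, $\sum_uv_u=\sum_uc_uv_u$ with $c_u\ge0$ and at most $|\mathcal B|+|\mathcal Z|$ of the $c_u$ nonzero. Replacing $f(u,s)$ by $c_u^{1/\alpha}f(u,s)$ gives the cardinality bound. Compactness then shows that the supremum is attained.

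To prove \eqref{eq:swap}, let $T_i=(T,B^{i-1},Z_{i+1}^n)$. For each value $t$ of $T_i$ define
\[
f^t(x,s)=\mathbb P[X=x,\,S_i=s,\,T_i=t].
\]
The channels are memoryless, so $(B_i,Z_i)$ is independent of $(X,T_i)$ given $S_i$. Hence, with $x$ in the role of $u$,
\[
2^{\rho\Ha(X|T_i,Z_i)}=\sum_t\Phi_V(f^t)\le2^{\rho C_\rho}\sum_t\Phi_W(f^t)=2^{\rho C_\rho}\,2^{\rho\Ha(X|T_i,B_i)}.
\]
Since $(T_i,B_i)$ and $(T_{i+1},Z_{i+1})$ are the same observation, these $n$ inequalities combine to give \eqref{eq:swap}.

Finally, let $f=P_{U,S}$. By concavity, $f_uW(b)^\alpha\ge P_U(u)^\alpha\sum_sP_{S|U}(s|u)W(b|s)^\alpha$. Evaluating \eqref{eq:Rc} at the input PMF proportional to $\sum_uP_U(u)^\alpha P_{S|U}(\cdot|u)$ therefore gives $\Ha(U)-\Ha(U|B)\le\Rc$. By \eqref{eq:chain}, $C_\rho\le\Rc$ for every $V$, and a constant $U$ shows that $C_\rho\ge0$. Inequality \eqref{eq:cut} follows from \eqref{eq:swap} with $|\mathcal Z|=1$.
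\end{IEEEproof}

The genie is handled by a one-time pad and a counting argument, as in \cite{bhl14}.

\begin{lemma}\label{le:pad}
Let $L'\in\mathbb Z_k$ be a function of $(X,T)$, and let $K$ be uniform on $\mathbb Z_k$ and independent of $(X,T)$. For all guessing functions,
\[
\E\bigl[G_1(X|T,L'+K)^\rho\wedge G_2(X|T,K)^\rho\bigr]\ge(2\lambda)^{-\rho}2^{\rho\Ha(X|T)}.
\]
\end{lemma}

\begin{IEEEproof}
Let $\Gamma=G_1\wedge G_2$, viewed as a function of $(X,K,T)$. Fix $T=t$ and sum over the values of $(X,K)$. The map $(X,K)\mapsto(X,L'+K)$ is a bijection, so
\[
\sum1/\Gamma\le\sum1/G_1+\sum1/G_2\le2k\lambda.
\]
By H\"older's inequality,
\[
\Bigl(\sum P_{X,K,T}^\alpha\Bigr)^{1/\alpha}\le\Bigl(\sum P_{X,K,T}\,\Gamma^\rho\Bigr)\Bigl(\sum1/\Gamma\Bigr)^\rho.
\]
Now sum over $t$ and use $\Ha(X,K|T)=\Ha(X|T)+\log k$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:finite}]
Assume that $m=|\mathcal M_2|$. By \eqref{eq:arikan}, \eqref{eq:chain}, and \eqref{eq:swap},
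\begin{align*}
\AEv&\le2^{\rho\Ha(X|Y,M_1,Z^n)}\le m^\rho2^{\rho\Ha(X|Y,M_1,M_2,Z^n)}\\
&\le m^\rho2^{n\rho C_\rho}2^{\rho\Ha(X|Y,M_1,M_2,B^n)}\le\lambda^\rho m^\rho2^{n\rho C_\rho}\AB.
\end{align*}
The first of these bounds is also at most $2^{\rho\Ha(X|Y)}$. This proves \eqref{eq:finconv}.

For \eqref{eq:findir}, let $Y$ be constant and $X=(U^n,L')$, where $U^n$ is IID $P^*_U$ and $L'$ is independent and uniform on $\mathbb Z_m$. Alice draws $S^n$ from $U^n$ through $P^*_{S|U}$ and sets $M_1=L'+K$ and $M_2=K$. Then $\AB\le2^{n\rho\Ha(U|B)}$ by \eqref{eq:arikan}, and $\AEv\ge(2\lambda)^{-\rho}m^\rho2^{n\rho\Ha(U|Z)}$ by Lemma~\ref{le:pad}.
\end{IEEEproof}

\section{Proofs of the Asymptotic Results}

Throughout this section $\lambda=O(n)$. We first construct two codes: one that serves only Bob, and a wiretap code for a uniform message. The direct part of Theorem~\ref{th:bounds} combines them.

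\subsection{Two Codes}

\begin{fact}\label{fa:mom}
If $N$ is a sum of independent indicators with $\E[N]=\mu$, and $k=\lceil\rho\rceil$, then $\E[N^\rho]\le k^\rho(\mu^{\rho/k}+\mu^\rho)$.
\end{fact}

\begin{IEEEproof}
Expanding $N^k$ and grouping the terms by which indices coincide gives $\E[N^k]\le k^k(\mu+\mu^k)$. Now use the concavity and subadditivity of $\xi\mapsto\xi^{\rho/k}$.
\end{IEEEproof}

The first code is the joint source-channel code of \cite{am98}, in the form that we need.

\begin{lemma}\label{le:bob}
For every sequence of pairs $(X,Y)$ with $\limsup\Ha(X|Y)/n<R_\Sigma$, there are encoders and guessing functions $G^\circ$ for Bob such that $\E[(G^\circ-1)^\rho]\to0$. In particular, $\AB\to1$.
\end{lemma}

\begin{IEEEproof}
Independently for each $(x,y)$, draw uniform hints and a string $\mathbf s(x,y)$ that is IID according to a maximizer $P_S$ of \eqref{eq:Rc}. Bob first guesses the passwords $x'$ whose hints match his, in decreasing order of $P_{X,Y}(x',y)W^n(\mathbf b|\mathbf s(x',y))$.

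Condition on the true $(x,y)$, its hints and string $\mathbf s$, and the output $\mathbf b$. Then $G^\circ-1$ is at most the number of $x'\ne x$ that have matching hints and score at least as high as $x$. This is a sum of independent indicators with mean
\[
\mu\le\frac1{|\mathcal M_1||\mathcal M_2|}\sum_{x',\mathbf s'}P_S^n(\mathbf s')\left(\frac{P_{X,Y}(x',y)W^n(\mathbf b|\mathbf s')}{P_{X,Y}(x,y)W^n(\mathbf b|\mathbf s)}\right)^{\alpha}.
\]
Averaging and using $1-\alpha\rho=\alpha$ gives $\E[\mu^\rho]\le2^{\rho(\Ha(X|Y)-nR_\Sigma)}\to0$. By Fact~\ref{fa:mom} and Jensen's inequality, the average of $\E[(G^\circ-1)^\rho]$ over the codes tends to zero. The last claim follows from $(1+N)^\rho\le1+2^\rho N^\rho$ for integers $N\ge0$.
\end{IEEEproof}

The second code is a constant-composition version of Wyner's. Its randomization rate is matched to the channel $Q_{Z|U,S}$, which Eve's channel imitates with probability about $2^{-nd(Q)}$.

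\begin{lemma}\label{le:code}
Let $Q=Q_{U,S,Z}$ satisfy $d(Q)<\infty$, let $0\le\rho a\le\Lambda_-(Q)$, and let $L$ consist of $\lfloor na\rfloor$ uniform bits. There are stochastic encoders $L\mapsto S^n$ such that
\[
\Ha(L|B^n)=o(n),\qquad\rho\Ha(L|Z^n)\ge n\bigl(\rho a-d(Q)\bigr)-o(n).
\]
\end{lemma}

\begin{IEEEproof}
We use the standard estimates on types \cite[Ch.~2]{ckbook}. Let $r=I_Q(U;Z)$, and choose $n$-types $Q^{(n)}_{U,S}\to Q_{U,S}$ supported within the support of $Q_{U,S}$. For each message $l$ and each $j\le\lceil2^{nr}\rceil$, draw $\mathbf u(l,j)$ independently and uniformly from the type class of $Q^{(n)}_U$. The encoder picks $J$ uniformly and puts $U^n=\mathbf u(L,J)$. It then draws $S^n$ uniformly among the strings whose joint type with $U^n$ is $Q^{(n)}_{U,S}$.

\textbf{Step 1: Bob.} Bob ranks the messages $l$ by the largest empirical mutual information between one of the $\mathbf u(l,j)$ and $B^n$. Condition on $(L,J,U^n,S^n,B^n)$, and let $\hat I$ be the empirical mutual information of $(U^n,B^n)$. The other messages reach the score $\hat I$ independently, each with probability at most $2^{-n[\hat I-r]^++O(\log n)}$. The number that do so has mean
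\[
\mu\le2^{n(a-[\hat I-r]^+)+O(\log n)}.
\]
Given $(U^n,S^n)$, each conditional type $Q_{B|U,S}$ has probability at most $2^{-nD(Q_{B|U,S}\|W|Q^{(n)}_{U,S})}$, and there are polynomially many. Hence
\begin{equation}
\E[\mu^\rho]\le2^{n(\rho a-\Lambda_-(Q))+o(n)}. \label{eq:mu}
\end{equation}
Here we may pass from $Q^{(n)}_{U,S}$ to $Q_{U,S}$ because, with $r$ fixed, the objective in \eqref{eq:Lm} is continuous on the compact set of PMFs on $(U,S,B)$ that vanish where $W$ does. By Fact~\ref{fa:mom}, Bob's $\rho$-th moment, averaged over the codebooks, is $2^{o(n)}$.

\textbf{Step 2: Eve.} Let $\tilde P$ be the law obtained from the true law $P$ by drawing each $Z_i$ independently from $Q_{Z|U,S}(\cdot|U_i,S_i)$. For every codebook, the two laws of $(L,J,S^n,Z^n)$ satisfy
\begin{equation}
D(\tilde P\|P)=nD(Q_{Z|U,S}\|V|Q^{(n)}_{U,S})=nd(Q)+o(n). \label{eq:cost}
\end{equation}
Put $Q^{(n)}=Q^{(n)}_{U,S}Q_{Z|U,S}$ and $\gamma=(n+1)^{|\mathcal U||\mathcal S|}$. The uniform law on a joint or conditional type class is at most $\gamma$ times the corresponding product law. Thus the channel $\tilde P(\mathbf z|\mathbf u)$ from $U^n$ to $Z^n$ is at most $\gamma\prod_iQ^{(n)}(z_i|u_i)$, and its average over a random codeword $\mathbf u$ is at most $\gamma\prod_iQ^{(n)}(z_i)$.

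By Jensen's inequality applied to the codewords with $j\ne J$, the average of $I_{\tilde P}(L;Z^n)$ over the codebooks is at most
\[
\E_{\tilde P}\left[\log\frac{\lceil2^{nr}\rceil^{-1}\sum_j\tilde P(Z^n|\mathbf u(L,j))}{\prod_iQ^{(n)}(Z_i)}\right]
\le\log\gamma+\E_{\tilde P}\bigl[\log(1+2^{\iota-nr})\bigr],
\]
where $\iota=\sum_i\log\bigl(Q^{(n)}(Z_i|U_i)/Q^{(n)}(Z_i)\bigr)$. Given $(U^n,S^n)$, this is a sum of independent, uniformly bounded terms with total mean $nr+o(n)$. The right-hand side is therefore at most $\log\gamma+1+\E|\iota-nr|=o(n)$.

By Markov's inequality, some codebook is within a factor of three of the average in both steps. For this codebook, \eqref{eq:arikan} gives the first claim. The second follows from \eqref{eq:var} evaluated at $\tilde P$, together with \eqref{eq:cost} and $H_{\tilde P}(L|Z^n)=na-o(n)$.
\end{IEEEproof}

\subsection{The Direct Part of Theorem~\ref{th:bounds}}

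If $\Hr=0$, the claimed lower bound is at most zero, and Lemma~\ref{le:bob} suffices. Otherwise fix $Q$ with $d(Q)<\infty$ and numbers $a,\kappa\ge0$ with
\[
\rho a\le\Lambda_-(Q),\qquad\kappa\le R,\qquad a+\kappa<\Hr.
\]
It suffices to achieve the exponent $\rho(a+\kappa)-d(Q)$.

\textbf{Step 1: A uniform component of the source.} Let $G^*(\cdot|y)$ rank the passwords in decreasing order of $P_{X,Y}(\cdot,y)$. Put $w_t(y)=\mathbb P[G^*(X|Y)=t,Y=y]$, which is nonincreasing in $t$, and $\pi_\ell=2^\ell\sum_yw_{2^\ell}(y)\le1$. Splitting the ranks into dyadic blocks gives
\[
\E[G^*(X|Y)^\rho]\le2^\rho\sum_{\ell=0}^{\lfloor\log|\mathcal X|\rfloor}\pi_\ell2^{\rho\ell}.
\]
By \eqref{eq:arikan}, some $\ell=\ell(n)$ satisfies
\begin{equation}
\pi_\ell2^{\rho\ell}\ge2^{n\rho\Hr-o(n)}. \label{eq:slice}
\end{equation}
In particular, $\ell\ge n\Hr-o(n)$.

Let $0<\pi\le\pi_\ell$. On seeing $(x,y)$ with $G^*(x|y)\le2^\ell$, Alice declares an event $\mathcal F$ with probability
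\[
\frac\pi{\pi_\ell}\cdot\frac{w_{2^\ell}(y)}{P_{X,Y}(x,y)}\le1.
\]
For other $(x,y)$ she never declares it. Then $\mathbb P[\mathcal F]=\pi$. Given $\mathcal F$, the rank $G^*(X|Y)$ is uniform on $\{1,\dots,2^\ell\}$ and independent of $Y$. We identify this rank with three independent uniform bit strings $(L,L',L'')$ of lengths $\lfloor na\rfloor$, $\lfloor n\kappa\rfloor$, and $\nu=\ell-\lfloor na\rfloor-\lfloor n\kappa\rfloor$. For large $n$ we have $\nu\ge0$.

\textbf{Step 2: The encoder.} Outside $\mathcal F$, Alice uses the code of Lemma~\ref{le:bob}. On $\mathcal F$, she writes $L$ on the medium with the code of Lemma~\ref{le:code}, stores $M_1=L'+K$ and $M_2=K$ with a fresh uniform key $K$, and discards $L''$. With $\beta=2^{\rho\Ha(L|B^n)}=2^{o(n)}$ computed for that code, she chooses
\[
\pi=\frac{2^{-\rho\nu}}{n\beta}.
\]
Since $\pi2^{\rho\ell}\le2^{n\rho(a+\kappa)}$ and $a+\kappa<\Hr$, inequality \eqref{eq:slice} shows that $\pi\le\pi_\ell$ for large $n$.

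\textbf{Step 3: Bob.} Under the law conditioned on $\mathcal F$,
\[
\Ha(X|Y,M_1,M_2,B^n)=\nu+\Ha(L|B^n).
\]
So some guessing function $G'$ has conditional $\rho$-th moment at most $2^{\rho\nu}\beta$. Bob need not know whether $\mathcal F$ occurred. He alternates between the guesses of $G^\circ$ and $G'$, starting with $G^\circ$ and skipping repetitions. This takes at most $(2G^\circ-1)\wedge2G'$ guesses. Hence
\[
\AB\le1+3^\rho\,\E[(G^\circ-1)^\rho]+\pi\,2^\rho2^{\rho\nu}\beta\longrightarrow1,
\]
where the expectation is that of Lemma~\ref{le:bob}.

\textbf{Step 4: Eve.} Under the law conditioned on $\mathcal F$,
\[
\Ha(X|Y,Z^n)=\nu+\lfloor n\kappa\rfloor+\Ha(L|Z^n).
\]
Applying Lemma~\ref{le:pad} to that law with $T=(Y,Z^n)$, and then Lemma~\ref{le:code}, gives
\[
\AEv\ge\pi(2\lambda)^{-\rho}\,2^{\rho(\nu+\lfloor n\kappa\rfloor+\Ha(L|Z^n))}\ge2^{n(\rho(a+\kappa)-d(Q))-o(n)}.
\]
This proves the lower bound.

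\subsection{The Converse Part of Theorem~\ref{th:bounds}}

We couple Bob's output to Eve's, in the spirit of Sato \cite{sato}, after a change of measure. Assume that $m=|\mathcal M_2|$, and put $\Theta=(X,Y,M_1,M_2,S^n)$. Let $P$ be the true law. By \eqref{eq:arikan} and Lemma~\ref{le:var}, some law $Q$ on $(\Theta,Z^n)$ satisfies
\[
\log\AEv\le\rho H_Q(X|Y,M_1,Z^n)-D(Q\|P_{\Theta,Z^n}).
\]
Let $\bar Q$ be the average over $i$ of the laws of $(S_i,Z_i)$ under $Q$. Since $\log V^n$ is additive,
\[
D(Q\|P_{\Theta,Z^n})=D(Q_\Theta\|P_\Theta)+nd(\bar Q)+\Delta_Z,\qquad
\Delta_Z=nH_{\bar Q}(Z|S)-H_Q(Z^n|\Theta)\ge0.
\]
Dropping $(M_1,Z^n)$ from the conditioning and using \eqref{eq:var} gives
\begin{equation}
\log\AEv\le\rho\Ha(X|Y)-nd(\bar Q). \label{eq:up1}
\end{equation}

Now let $\bar Q_{B|S,Z}$ attain $\Lambda_+(\bar Q)$. Extend $Q$ by drawing each $B_i$ independently from $\bar Q_{B|S,Z}(\cdot|S_i,Z_i)$. As before,
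\[
D(Q_{\Theta,B^n}\|P_{\Theta,B^n})=D(Q_\Theta\|P_\Theta)+nD(\bar Q_{B|S}\|W|\bar Q_S)+\Delta_B,
\]
where $\Delta_B=nH_{\bar Q}(B|S)-H_Q(B^n|\Theta)$. We have $\Delta_B\le\Delta_Z$, because
\begin{align*}
H_Q(B^n|\Theta)-H_Q(Z^n|\Theta)&=H_Q(B^n|Z^n,\Theta)-H_Q(Z^n|B^n,\Theta)\\
&\ge nH_{\bar Q}(B|Z,S)-nH_{\bar Q}(Z|B,S)\\
&=nH_{\bar Q}(B|S)-nH_{\bar Q}(Z|S).
\end{align*}
Moreover,
\[
I_Q(X;B^n|Y,M_1,M_2,Z^n)\le H_Q(B^n|Z^n)-H_Q(B^n|Z^n,\Theta)\le nI_{\bar Q}(S;B|Z),
\]
and so
\[
H_Q(X|Y,M_1,Z^n)\le\log m+nI_{\bar Q}(S;B|Z)+H_Q(X|Y,M_1,M_2,B^n).
\]
By \eqref{eq:var} and \eqref{eq:arikan}, $\rho$ times the last term is at most $\log(\lambda^\rho\AB)+D(Q_{\Theta,B^n}\|P_{\Theta,B^n})$. Altogether,
\begin{equation}
\log\AEv\le\rho\log m+n\Lambda_+(\bar Q)+\log(\lambda^\rho\AB)-nd(\bar Q). \label{eq:up2}
\end{equation}
Inequalities \eqref{eq:up1} and \eqref{eq:up2} hold for the same $\bar Q$. Dividing by $n$ and using $\AB\to1$ proves the upper bound.

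\subsection{Proof of Theorem~\ref{th:main}}

By \eqref{eq:chain}, \eqref{eq:cut}, and \eqref{eq:arikan}, every encoder satisfies $\AB\ge2^{n\rho(\Hr-R_\Sigma)-o(n)}$. This proves Part~1. Inequality \eqref{eq:finconv} proves \eqref{eq:main}. It also gives $\EE\le\rho(R+C_\rho)$ for every source, whether or not $\Hr$ exists.

We next evaluate the lower bound of Theorem~\ref{th:bounds} at $Q^*$. Write $D_0=D(Q^*_{U,S}\|P^*)$, and compute R\'enyi entropies under $P^*$. By Lemma~\ref{le:var},
\[
\rho\Ha(U|Z)=\rho H_{Q^*}(U|Z)-D_0-d^*.
\]
For every $Q_{B|U,S}$, the same lemma applied to $Q^*_{U,S}Q_{B|U,S}$ gives
\[
\rho\Ha(U|B)\ge\rho H(U|B)-D_0-D(Q_{B|U,S}\|W|Q^*_{U,S}).
\]
When we subtract, $D_0$ cancels. Since $H(U|Z)-H(U|B)=I(U;B)-I(U;Z)$, we obtain
\begin{equation}
\Lambda_-(Q^*)\ge\rho C_\rho+d^*=\rho\Hc. \label{eq:key}
\end{equation}
Thus, for $\Hr<R_\Sigma$,
\[
\EE\ge\rho\bigl(\Hr\wedge(R+\Hc)\bigr)-d^*.
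\]
This matches \eqref{eq:main} if $\Hr\ge R+\Hc$ or $d^*=0$. If $\Hr\le R$, take instead a constant $U$ and $Q_{Z|U,S}=V$ in Theorem~\ref{th:bounds}. This proves Part~2.

Suppose that $d^*>0$. Then $r^*=I_{Q^*}(U;Z)>0$. Otherwise $\theta(u|z)=Q^*(u|z)$ would not depend on $z$, and \eqref{eq:Qstar} would give $Q^*_{Z|U,S}=V$. Let $\varphi(r)$ be the minimum in \eqref{eq:Lm} for $Q^*_{U,S}$, with $I(U;Z)$ replaced by $r$. The objective is jointly convex in $(r,Q_{B|U,S})$, so $\varphi$ is convex. It is nonincreasing and vanishes for large $r$, so it decreases strictly wherever it is positive.

Lemma~\ref{le:code}, applied with $|\mathcal Z|=1$, gives codes of rate $\varphi(0)/\rho$ with $\Ha(L|B^n)=o(n)$. Hence $\varphi(0)\le\rho\Rc$ by \eqref{eq:cut}. With \eqref{eq:key},
\[
0<\rho\Hc\le\varphi(r^*)<\varphi(0)\le\rho\Rc.
\]

It remains to choose the source. Every $\Hr\ge0$ is the entropy-rate of some IID source. If $d^*>0$, take $\Hr=R+\Hc<R_\Sigma$. If $d^*=0$ and $R_\Sigma>0$, let $\Hr$ increase to $R_\Sigma\ge R+C_\rho$. If $R_\Sigma=0$, take a constant password. In each case the exponent $\rho(R+C_\rho)$ is attained or approached.

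\subsection{Proof of Corollary~\ref{co:exact}}

\emph{Part 1.} If $V$ is deterministic, then \eqref{eq:Qstar} forces $Q^*_{Z|U,S}=V$, so $d^*=0$. If $W$ is a degraded version of $V$, couple the outputs so that $B$ is generated from $Z$. Then $\Ha(U|Z)=\Ha(U|Z,B)\le\Ha(U|B)$. So $C_\rho=0$, a constant $U$ is a maximizer, and again $d^*=0$.

\emph{Part 2.} Only the true function $B$ of $S$ makes the divergences in \eqref{eq:Lm} and \eqref{eq:Lp} finite. Thus $\Lambda_+(Q)=\rho H_Q(B|Z)$. Adjoining $U=B$ to $Q_{S,Z}$ leaves $d(Q)$ unchanged and gives $\Lambda_-(Q)=\rho H_Q(B|Z)$. The two bounds of Theorem~\ref{th:bounds} coincide.

\emph{Part 3.} By Lemma~\ref{le:var}, the concave function $\rho h(\tau)-D(\tau\|p)$ has its maximum $\rho h_\alpha(p)$ at $\tau=p'$. Hence
\begin{equation}
e(t)=\rho\bigl(h(t)-h(\tau)\bigr)+D(\tau\|p)\quad\text{for }\tau=t\wedge p'. \label{eq:e}
\end{equation}

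For the lower bound let $U=S$ be uniform, and let $Q_{Z|S}$ be binary symmetric with crossover probability $t\in[q,1/2]$. A channel $Q_{B|S}$ with average crossover probability $\tau$ has $I(S;B)\ge1-h(\tau)$ and divergence at least $D(\tau\|p)$. Therefore
\[
\Lambda_-(Q)\ge\min_\tau\bigl\{\rho[h(t)-h(\tau)]^++D(\tau\|p)\bigr\}=e(t),
\]
because $t\ge p$ allows us to restrict the minimum to $\tau\le t$. Also $d(Q)=D(t\|q)$.

For the upper bound take any $Q_{S,Z}$. Let $N=S\oplus Z$, and let $t\le1/2$ be the smaller of $Q(N=0)$ and $Q(N=1)$. Then $d(Q)\ge D(t\|q)+I(S;N)$. Put $\tau=t\wedge p'$. Since $\tau\le t$, there is a joint law of $(N,N')$ in which $N'$ is Bernoulli$(\tau)$ and is independent of $N\oplus N'$. Generate $N'$ from $N$ alone according to this law, and set $B=S\oplus N'$. Then
\begin{align*}
I(S;B|Z)&\le H(N\oplus N')-H(N'|N)=h(t)-h(\tau),\\
D(Q_{B|S}\|W|Q_S)&=D(\tau\|p)+I(S;N')\le D(\tau\|p)+I(S;N).
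\end{align*}
By \eqref{eq:e}, $\Lambda_+(Q)\le e(t)+I(S;N)$. So the contribution of $Q$ to the upper bound is at most the objective of \eqref{eq:bsc} at $t$. Values $t<q$ give no more than $t=q$: for $p\le t<q$ we have $e(t)\le e(q)$, and for $t<p$ we have $e(t)\le D(t\|q)$. This proves \eqref{eq:bsc}.

Finally, $e(t)-D(t\|q)$ is affine and nondecreasing for $t\le p'$. For $t\ge p'$ it is at most $\rho(h_\alpha(q)-h_\alpha(p))$ by Lemma~\ref{le:var}. Theorem~\ref{th:main} and \eqref{eq:bsc}, with any positive hint rates, thus give $C_\rho\le h_\alpha(q)-h_\alpha(p)$. A uniform $U=S$ attains this value.

\section{Discussion}

As $\rho\downarrow0$, the entropies in \eqref{eq:C} decrease to Shannon's. On a fixed alphabet $\mathcal U$ the convergence is uniform by Dini's theorem, and the cardinality bound does not depend on $\rho$. Thus $C_\rho$ tends to the secrecy capacity \eqref{eq:ck}. For $\rho>0$ it can lie on either side of it. For binary symmetric channels and $\rho=1$,
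\[
C_1=\log\frac{1+2\sqrt{q(1-q)}}{1+2\sqrt{p(1-p)}}.
\]
This exceeds $h(q)-h(p)$ when $q<1/2$ and $p$ is small enough, and it is smaller when $p<q=1/2$.

For noiseless storage, \eqref{eq:main} is always an equality. With noise, some restriction on $\Hr$ is necessary. Take $0<p<q<1/2$ and $\Hr=R+C_\rho$. Equality in \eqref{eq:main} would require $t=q$ in \eqref{eq:bsc} and $e(q)\ge\rho C_\rho$. But $e(t)-D(t\|q)$ reaches $\rho C_\rho$ only at $t=q^\alpha/(q^\alpha+(1-q)^\alpha)>q$. The full advantage comes from noise that Eve suffers with probability about $2^{-nd^*}$, and the password needs extra entropy to make up for that probability.

This also shows a limitation of the criterion. The upper bounds hold for all encoders, but the encoders that attain them can owe Eve's large moment to exponentially rare events. A large privacy-exponent does not guarantee that she needs many guesses with high probability.

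\section{Extensions}

\emph{Lengthening the password.} If Alice may append independent random symbols to the password, she can raise $\Hr$ at will. Every source with $\Hr<R_\Sigma$ then attains or approaches the privacy-capacity.

\emph{Noisy hints.} Suppose that hint $k$ is itself a length-$n$ string corrupted by a discrete memoryless channel $W_k$, and that Bob and Eve read the same corrupted string. Theorem~\ref{th:main} remains true with $R_k$ equal to the cutoff rate of $W_k$. In the converse, \eqref{eq:cut} replaces the second inequality of \eqref{eq:chain}. In the direct part, Lemma~\ref{le:bob} is applied to the product of the three channels. On $\mathcal F$, with $\kappa<R$ or $\kappa=0$, the independent uniform strings $L'+K$ and $K$ are each protected by a code from that lemma. This adds $o(n)$ to Bob's R\'enyi entropy. It cannot lower Eve's ambiguity, since she could simulate the noise from a clean hint.

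\emph{Open cases.} The upper bounds also hold in the list version of \cite{bhl14}, because Bob can guess the elements of his list first. The direct parts do not carry over: if $W$ has no zero entry, Bob's list does not depend on $B^n$. The list version remains open, as does the guessing version for general channels when $R<\Hr<R+\Hc$.

\end{document}
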